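\documentclass[10pt,a4paper,onecolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Tr}{Tr}

\title{Moderate deviation analysis for pure-state channels\\ with receivers of limited coherence}
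\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classical data transmission over a finite-dimensional pure-state channel of positive dispersion when the receiver cannot process the whole codeword coherently. The receiver measures the $n$ outputs in a fixed number of consecutive segments, each of length proportional to $n$. Between segments it keeps unlimited classical data and $O(\sqrt{n\ln(e/\eps)})$ qubits, where $\eps$ is the error probability. We determine the optimal rate to second order, both for constant and for sub-exponentially small $\eps$. In both regimes it is optimal to send an independent message in each segment. For $m$ equal segments and vanishing error this multiplies the channel dispersion by $m$, and for segments of length $o(n)$ the dispersion becomes infinite. Classical channels suffer no such penalty. The converse rests on a new blowing-up theorem for product vectors, in which joint measurability of a family of tests removes the leading term from the usual cost of blowing up.
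\end{abstract}

\section{Introduction}

The capacity $C$ of a classical-quantum (c-q) channel is achieved by measuring an entire codeword at once~\cite{hjsww96,holevo98,schumacher97}. The same kind of receiver underlies the known refinements of the coding theorem. Tomamichel and Tan~\cite{tt15} for constant error probability $\eps$, and Chubb, Tan and Tomamichel~\cite{ctt17} for $\eps$ vanishing sub-exponentially, showed that the backoff from capacity at code length $n$ is governed by the \emph{channel dispersion} $V$. In the latter \emph{moderate deviation} regime the backoff is $\sqrt{2V\ln(1/\eps)/n}$ to leading order.

One motivation given in Ref.~\cite{ctt17} for studying finite $n$ is that only so much quantum information can be processed coherently. This restricts the receiver, however, and places no limit on the length of the code. A receiver that can hold $k$ outputs may measure a much longer codeword piece by piece and combine the results classically. Is the backoff then set by the length $n$ of the code, or by the coherence length $k$?

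For a classical channel the answer is $n$. If the first half of a codeword is unusually noisy, the receiver records what it saw and lets the second half make up the difference. This is why the variances of the two halves add, rather than their standard deviations. A quantum receiver might hope to do the same, by narrowing the first half down to a list of $e^{O(\sqrt n)}$ candidates, or by keeping $O(\sqrt n)$ qubits of it for later. We show that on pure-state channels it cannot. As long as $n/k$ stays bounded the answer is $k$, and a code that spans several measurements is no better, to second order, than a separate code for each. Table~\ref{tb:regimes} compares the resulting tradeoffs.

\begin{table}[b]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
error probability & coherent receiver~\cite{tt15,ctt17} & $m$ equal segments & segments of length $o(n)$\\
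\hline
$e^{-na_n^2}$ & $-\sqrt{2V}\,a_n$ & $-\sqrt{2mV}\,a_n$ & $-\omega(a_n)$\\
\hline
constant $\eps$ & $\sqrt{V/n}\;\Phi^{-1}(\eps)$ & $\sqrt{mV/n}\;\Phi^{-1}\big(1-(1-\eps)^{1/m}\big)$ & $-\omega(n^{-1/2})$\\
\hline
$1-e^{-na_n^2}$ & $\sqrt{2V}\,a_n$ & $\sqrt{2V}\,a_n$ & not treated\\
\hline
\end{tabular}
\caption{Leading term of the optimal rate minus the capacity, for a pure-state channel with $V>0$. Here $m$ is fixed and $a_n$ is a moderate sequence. The last two columns are proved in this work.}
\label{tb:regimes}
\end{table}

\paragraph*{Main results.}
A sequence $\{a_n\}_n$ of positive numbers is \emph{moderate} if $a_n\to0$ and $na_n^2\to\infty$. All Hilbert spaces are finite-dimensional, and formal definitions follow in Sect.~\ref{sec:prelim}. We have two results, one geometric and one on channel coding.

\begin{enumerate}
\item The first result, proved in Sect.~\ref{sec:blow}, concerns product vectors on $k$ sites. Let $\sqrt k\le t\ll k$. If a family of product vectors overlaps a given subspace by $e^{-O(t^2/k)}$, then enlarging the dimension of the subspace by a factor $e^{O(t)}$ captures all of them almost entirely. In general this factor cannot be improved. We show that it drops to $e^{o(t)}$ if the overlaps are witnessed by tests of trace $e^{O(t)}$ that all come from a single measurement.

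\item The main result, in Sect.~\ref{sec:coding}, concerns a pure-state channel with an arbitrary input alphabet and $V>0$. The receiver measures $m$ consecutive segments of lengths $\bk=(k_1,\dots,k_m)$, where $m$ is fixed and $k_j/n\to\beta_j>0$. It may adapt each measurement to the earlier outcomes and carry $q$ qubits from one segment to the next. Let $M^*(\bk,q;\eps)$ be the largest number of messages it can decode with average error at most $\eps$. For any moderate sequence and $q=O(na_n)$,
\begin{align}
\frac1n\ln M^*\big(\bk,q;e^{-na_n^2}\big)=C-\Big(\sum_{j=1}^m\sqrt{\beta_j}\Big)\sqrt{2V}\,a_n+o(a_n).
\label{eq:intro1}
\end{align}
For constant $\eps\in(0,1)$ and $q=O(\sqrt n)$,
\begin{align}
\ln M^*(\bk,q;\eps)=nC+\sqrt{nV}\,\max\Big\{\sum_{j=1}^m\sqrt{\beta_j}\,\Phi^{-1}(\eps_j)\ \Big|\ \prod_{j=1}^m(1-\eps_j)=1-\eps\Big\}+o(\sqrt n),
\label{eq:intro2}
\end{align}
where $\Phi$ is the standard normal distribution function. The encoder is unrestricted.
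\end{enumerate}

For example, at a rate exactly equal to capacity, the best success probability with $m$ equal segments tends to $2^{-m}$. We also deduce that receivers with segments of any fixed length, however large, have an error exponent $o\big((C-R)^2\big)$ at rates $R$ near capacity, uniformly in that length. Such receivers approach the capacity as the length grows, but they do not approach the reliability function.

\paragraph*{Related work.}
The classical moderate deviation theory is due to Altu\u{g} and Wagner~\cite{altug14} and Polyanskiy and Verd\'u~\cite{pv10}. Its extension to c-q channels was obtained in Ref.~\cite{ctt17} and by Cheng and Hsieh~\cite{ch18}. Recent second-order results cover entangled inputs for several classes of channels~\cite{songfang26}. In all of this work the receiver is unrestricted.

Measurements on blocks of bounded length go back to Holevo~\cite{holevo79}, and the gain from lengthening the block is known as superadditivity~\cite{sasaki98,guha11}. The work closest to ours is by Chung, Guha and Zheng~\cite{cgz16}. They combine an inner code of length $k$ on a pure-state channel with an arbitrarily long classical outer code, and give an achievable rate controlled by the dispersion at length $k$. We know of no earlier second-order or moderate deviation converse for receivers of this kind.

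The obstacle to a converse is a form of information locking~\cite{locking04}. A key of $O(\sqrt n)$ bits, supplied before the measurement, makes a code near capacity decodable. Any argument that tolerates errors of that size therefore cannot see the effect. We start from the blowing-up method, whose quantum versions include Refs.~\cite{ow09,bt26}, and from the known device of approximating the projector onto a state by a polynomial in a Hamiltonian~\cite{kaav17}. Our polynomial adapts the small-error approximations of Refs.~\cite{kls96,bcwz99}. Conditioning on local measurements to obtain a product state is borrowed from Brand\~ao and Harrow~\cite{bh16}, and the unbiased estimates used with it are now called classical shadows~\cite{hkp20}. The new step is Lemma~\ref{lem:filter}, which interpolates analytically between that product state and the shadow.

\section{Preliminaries}
\label{sec:prelim}

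\subsection{Notation and classical coding over pure-state channels}

Let $\cH$ be a Hilbert space of dimension $d<\infty$. All logarithms are natural. We write $\norm{\cdot}$ for the vector and operator norms, and $\norm{\cdot}_2$ for the Hilbert--Schmidt norm. A \emph{test} is an operator $0\le T\le I$, and all POVMs and instruments have finitely many outcomes. For a test $T$, a projector $P$ and a unit vector $\phi$, the triangle inequality for $\|T^{1/2}\phi\|$ gives
\begin{align}
\ev{\phi}{T}\le 2\Tr PT+2\norm{(I-P)\phi}^2.
\label{eq:split}
\end{align}

A \emph{pure-state channel} $\cW$ assigns a unit vector $\psi_x\in\cH$ to each element $x$ of an arbitrary input set. We assume that these vectors span $\cH$, and denote by $\cI_k$ the set of their $k$-fold tensor products. A code of length $k$ and size $M$ consists of codewords $\psi_1,\dots,\psi_M\in\cI_k$ and a decoding POVM. The largest size of a code with average error probability at most $\eps$ is $M^*(k,\eps)$.

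\subsection{Channel parameters}

Let $\sigma$ be the state of largest von Neumann entropy in the closed convex hull of the outputs. The capacity and the dispersion are
\begin{align}
C=-\Tr\sigma\ln\sigma,\qquad\qquad V=\Tr\sigma(\ln\sigma)^2-C^2.
\end{align}
For pure states the minimal and maximal dispersions of Refs.~\cite{tt15,ctt17} both equal $V$. Indeed, every capacity-achieving ensemble has mean $\sigma$, and each of its states has relative entropy variance $\ev{\psi}{(\ln\sigma)^2}-C^2$ with respect to $\sigma$. We assume throughout that $V>0$, which means that $\sigma$ is not maximally mixed. An example is binary phase-shift keying with mean photon number $\bar n>0$, where $\sigma$ has eigenvalues $(1\pm e^{-2\bar n})/2$.

We use the following expansions for the unrestricted receiver.\footnote{Ref.~\cite{ctt17} takes $a_k$ to be monotone and defined for every $k$. The statement along any sequence of pairs $(k,a)$ with $a\to0$ and $ka^2\to\infty$ follows by passing to a monotone subsequence and extending it to be piecewise constant. Our own asymptotic statements likewise hold along any sequence of code lengths tending to infinity.}

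\begin{lem}[Refs.~\cite{tt15,ctt17}]
\label{lem:known}
For fixed $\eps\in(0,1)$ and any moderate sequence $\{a_k\}_k$,
\begin{align}
\ln M^*(k,\eps)&=kC+\sqrt{kV}\,\Phi^{-1}(\eps)+o(\sqrt k),\label{eq:small}\\
\ln M^*\big(k,e^{-ka_k^2}\big)&=kC-\sqrt{2V}\,ka_k+o(ka_k),\label{eq:low}\\
\ln M^*\big(k,1-e^{-ka_k^2}\big)&=kC+\sqrt{2V}\,ka_k+o(ka_k).\label{eq:high}
\end{align}
\end{lem}

\subsection{Segmented receivers}

\begin{defn}[Segmented receiver]
Let $\bk=(k_1,\dots,k_m)$ with $k_1+\dots+k_m=n$. A \emph{$(\bk,q)$-receiver} holds a classical record and a register of $q$ qubits. At stage $j$ it applies an instrument, which may depend on the record, to the register and the next $k_j$ channel outputs. The instrument returns a new state of the register and a classical outcome, which is appended to the record. The outcome of stage $m$ includes an estimate of the message. We write $M^*(\bk,q;\eps)$ for the largest size of a code of length $n$ that some $(\bk,q)$-receiver decodes with average error probability at most $\eps$.
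\end{defn}

Set $n_j=k_1+\dots+k_j$. The possible records $y$ after stage $j$ define a POVM $\{E_y\}_y$ on the first $n_j$ outputs. These POVMs refine one another: if $y$ is a record after stage $j-1$, then
\begin{align}
\sum_{y'\text{ extends }y}E_{y'}=E_y\otimes I.
\label{eq:refine}
\end{align}
Given the record $y$ after stage $j$, the remaining stages amount to a POVM $\{D_{w|y}\}_w$, indexed by the messages, on the register and the last $n-n_j$ outputs.

\subsection{Covering lemma}

The maximal code construction~\cite{feinstein54,winter99}, run with a Gram--Schmidt decoder, turns a bound on code size into a small subspace that overlaps every codeword.

\begin{lem}[Covering lemma]
\label{lem:cover}
For any $k$ and any finite set of levels $\eps\in(0,1)$ there are projectors $\Theta(\eps)$ on $\cH^{\otimes k}$, increasing in $\eps$, such that
\begin{align}
\Tr\Theta(\eps)\le M^*(k,\eps)\qquad\text{and}\qquad\ev{\psi}{\Theta(\eps)}\ge\eps\quad\text{for all }\psi\in\cI_k.
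\end{align}
\end{lem}
\begin{proof}
Start from $\Theta=0$ and treat the levels in increasing order. While some $\psi\in\cI_k$ has $\ev{\psi}{\Theta}<\eps$, add $\psi$ to the code, let $e$ be the unit vector along $(I-\Theta)\psi$, and add $\proj{e}$ to $\Theta$. Each step raises the rank, so the process stops, and we call the result $\Theta(\eps)$. The vectors $e$ are orthonormal and decode each chosen codeword with probability $|\langle e|\psi\rangle|^2>1-\eps$. Hence there are at most $M^*(k,\eps)$ of them.
\end{proof}

\section{Blowing up with compatible tests}
\label{sec:blow}

This section makes no reference to a channel. A \emph{product vector} is a unit vector $\psi=\psi_1\otimes\dots\otimes\psi_k$ in $\cH^{\otimes k}$. We say that a family of tests is \emph{compatible} if there is a single POVM $\{E_y\}_y$ such that each test is the sum of the $E_y$ over some set of outcomes. Applying all of these tests at once is the same as producing a list of candidates.

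\begin{thm}[Blowing up with compatible tests]
\label{thm:blow}
For every $K\ge1$ and $\eta\in(0,1)$ there is a $\delta=\delta(d,K,\eta)>0$ such that the following holds whenever $\sqrt k\le t\le\delta k$. Let $\Pi$ be a projector on $\cH^{\otimes k}$, let $\cG$ be a set of product vectors, and let $\{T_\psi\}_{\psi\in\cG}$ be compatible tests with
\begin{align}
\Tr\Pi T_\psi\le e^{Kt}\qquad\text{and}\qquad\big|\ev{\psi}{\Pi T_\psi}\big|\ge e^{-Kt^2/k}\qquad\text{for all }\psi\in\cG.
\label{eq:hyp}
\end{align}
Then there is a projector $P$ with
\begin{align}
\Tr P\le e^{\eta t}\Tr\Pi\qquad\text{and}\qquad\norm{(I-P)\psi}\le e^{-Kt^2/k}\qquad\text{for all }\psi\in\cG.
\end{align}
\end{thm}

\begin{remark}
Compatibility cannot be dropped. Take $t=\sqrt k$, $K=2$ and $\cG=\cI_k$, and let $\Pi=\Theta(1/4)$ be given by Lemma~\ref{lem:cover}. The tests $T_\psi=\proj{\psi}$ satisfy~\eqref{eq:hyp}. By~\eqref{eq:split}, any projector $P$ that approximates all of $\cG$ to within $e^{-2}$ has rank at least $M^*(k,1/2)/5$. By~\eqref{eq:small} this exceeds $\Tr\Pi$ by a factor $e^{\Omega(\sqrt k)}$.
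\end{remark}

The proof recovers $\psi$ from the vector $\Pi T_\psi\psi$ by applying an approximation of $\proj{\psi}$. Compatibility ensures that each outcome $y$ is involved in the recovery of relatively few vectors $\psi$. In Sect.~\ref{subsec:filter} we show that a weak filter, chosen from a short list, cannot spread a vector over many orthogonal directions. In Sect.~\ref{subsec:proj} we build the approximate projectors from such filters, and in Sect.~\ref{subsec:dim} we count dimensions.

\subsection{Weak filters}
\label{subsec:filter}

For a product vector $\psi$ let $N_\psi=\sum_{i=1}^k(I-\proj{\psi_i})$, where the $i$-th term acts on site $i$. Its spectrum lies in $\{0,1,\dots,k\}$ and its kernel is spanned by $\psi$. The \emph{filter} of strength $\lambda\in[0,1)$ is
\begin{align}
(1-\lambda)^{N_\psi}=\bigotimes_{i=1}^k\big((1-\lambda)I+\lambda\proj{\psi_i}\big).
\end{align}

\begin{lem}[Weak filters]
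\label{lem:filter}
For every $\eta\in(0,1)$ there is a $\Lambda_0=\Lambda_0(d,\eta)\in(0,1)$ with the following property. Let $0<\Lambda\le\Lambda_0$ and $\lambda\in[0,\Lambda]$. Let $\{\psi_w\}_{w\in\cL}$ be product vectors and $\{e_w\}_{w\in\cL}$ orthonormal vectors in $\cH^{\otimes k}$. Then every unit vector $v$ satisfies
\begin{align}
\sum_{w\in\cL}\big|\langle e_w|(1-\lambda)^{N_{\psi_w}}|v\rangle\big|^2\le e^{\eta\Lambda k}\,|\cL|^{\eta}.
\label{eq:filter}
\end{align}
\end{lem}
\begin{proof}
Fix an informationally complete POVM $\{F_o\}_o$ on $\cH$, and Hermitian operators $R_o$ such that $X=\sum_o\Tr(XR_o)F_o$ for every operator $X$. Put $b=1+\max_o\norm{R_o}_2$, which depends only on $d$. Measure each site of $v$ with this POVM. Write $\bo=(o_1,\dots,o_k)$ for the outcomes, $F_\bo=\bigotimes_iF_{o_i}$ for the corresponding operator, and $\E$ for the expectation over $\bo$. For any complex function $c$, the Cauchy--Schwarz inequality gives
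\begin{align}
\Big\|\sum_\bo c(\bo)F_\bo v\Big\|^2\le\E\,|c(\bo)|^2.
\label{eq:cs}
\end{align}
Let $\tau_i$ be the state of site $i$ conditioned on $o_1,\dots,o_{i-1}$, chosen arbitrarily if these outcomes have probability zero, and let $\xi_i=R_{o_i}-\tau_i$. Then
\begin{align}
\norm{\tau_i}_2\le1,\qquad\norm{\xi_i}_2\le b,\qquad\E[\xi_i\,|\,o_1,\dots,o_{i-1}]=0.
\end{align}
For $z\in\mathbb{C}$ define
\begin{align}
c_w(z,\bo)=\prod_{i=1}^k\Big(1-\lambda+\lambda\ev{\psi_{w,i}}{\tau_i+z\xi_i}\Big),\qquad
u_w(z)=\sum_\bo c_w(z,\bo)F_\bo v,\qquad
\varphi(z)=\sum_{w\in\cL}|\langle e_w|u_w(z)\rangle|^2.
\end{align}
At $z=1$ the states $\tau_i$ cancel and $u_w(1)=(1-\lambda)^{N_{\psi_w}}v$. So $\varphi(1)$ is the left-hand side of~\eqref{eq:filter}. We bound $\varphi$ on a small circle and on a large one.

Firstly, let $|z|=\rho\le1$. We have $c_w(z,\bo)=\langle\alpha_w,\beta(z,\bo)\rangle$ for the vectors
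\begin{align}
\alpha_w=\bigotimes_{i=1}^k\Big(\sqrt{1-\lambda}\oplus\sqrt\lambda\,\proj{\psi_{w,i}}\Big),\qquad
\beta(z,\bo)=\bigotimes_{i=1}^k\Big(\sqrt{1-\lambda}\oplus\sqrt\lambda\,(\tau_i+z\xi_i)\Big),
\end{align}
where operators carry the Hilbert--Schmidt inner product. Here $\norm{\alpha_w}=1$ and
\begin{align}
\norm{\beta(z,\bo)}^2\le\big(1-\lambda+\lambda(1+\rho b)^2\big)^k\le e^{3b^2\rho\Lambda k}.
\end{align}
In coordinates, $u_w(z)=\sum_s\overline{\alpha_{w,s}}\,v_s$, where the vectors $v_s=\sum_\bo\beta_s(z,\bo)F_\bo v$ do not depend on $w$. The Cauchy--Schwarz inequality, Bessel's inequality and~\eqref{eq:cs} give in turn
\begin{align}
\varphi(z)\le\sum_w\sum_s|\langle e_w|v_s\rangle|^2\le\sum_s\norm{v_s}^2\le\E\norm{\beta(z,\bo)}^2\le e^{3b^2\rho\Lambda k}.
\label{eq:inner}
\end{align}

Next, let $|z|=\Lambda^{-1/2}$. Given the earlier outcomes, the $i$-th factor of $c_w$ is a number in $[0,1]$ plus a term of mean zero and modulus at most $|z|\lambda b$. Its conditional second moment is thus at most $1+b^2\Lambda$. Conditioning on one site after another and using~\eqref{eq:cs},
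\begin{align}
\varphi(z)\le\sum_w\norm{u_w(z)}^2\le\sum_w\E\,|c_w(z,\bo)|^2\le|\cL|\,e^{b^2\Lambda k}.
\label{eq:outer}
\end{align}

The function $\varphi$ is the squared norm of a vector-valued polynomial, so Hadamard's three-circle theorem applies to it. Together with~\eqref{eq:inner} and~\eqref{eq:outer} it yields
\begin{align}
\ln\varphi(1)\le3b^2\rho\Lambda k+\theta\big(\ln|\cL|+b^2\Lambda k\big),\qquad\text{where}\quad\theta=\frac{\ln(1/\rho)}{\ln(1/\rho)+\frac12\ln(1/\Lambda)}.
\end{align}
Choose $\rho=\eta/(6b^2)$, and then $\Lambda_0$ so small that $\theta\le\eta/(2b^2)$ for all $\Lambda\le\Lambda_0$. This gives~\eqref{eq:filter}.
\end{proof}

\subsection{Approximate projectors}
\label{subsec:proj}

A single weak filter is far from a projector. The next lemma shows how to combine weak filters into a good approximation of one.

\begin{lem}[Combining filters]
\label{lem:poly}
For all integers $r\ge1$ and $D\ge4$ there is a finite sum $\chi(N)=\sum_lc_l(1-\lambda_l)^N$ with real coefficients such that
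\begin{align}
\chi(0)=1,\qquad|\chi(N)|\le e^{-r}\ \text{ for all integers }N\ge1,\qquad0\le\lambda_l\le15/D,\qquad\sum_l|c_l|\le9^{rD}.
\end{align}
\end{lem}
The construction is given in Appendix~\ref{app:poly}.

\begin{prop}[Approximate projectors]
\label{prop:proj}
For every $K\ge1$ and $\eta\in(0,1)$ there is a $\delta>0$ such that, whenever $\sqrt k\le t\le\delta k$, one can assign to each product vector $\psi$ a Hermitian operator $A_\psi$ with
\begin{align}
\norm{A_\psi-\proj{\psi}}\le e^{-Kt^2/k},
\label{eq:approx}
\end{align}
in such a way that all product vectors $\{\psi_w\}_{w\in\cL}$ and orthonormal vectors $\{e_w\}_{w\in\cL}$ satisfy
\begin{align}
\Big\|\sum_{w\in\cL}A_{\psi_w}\proj{e_w}A_{\psi_w}\Big\|\le e^{\eta t}\,|\cL|^\eta.
\label{eq:cost}
\end{align}
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:poly} with $r=\lceil Kt^2/k\rceil\le2Kt^2/k$ and $D=\lfloor\eta k/(20Kt)\rfloor$, and set $A_\psi=\chi(N_\psi)$. Then~\eqref{eq:approx} holds, and $rD\le\eta t/10$. Put $\eta'=\eta^2/(900K)$ and $\Lambda=15/D$. For $\delta$ small enough we have $D\ge4$, $D\ge\eta k/(30Kt)$ and $\Lambda\le\Lambda_0(d,\eta')$. In particular $\eta'\Lambda k\le\eta t/2$. For a unit vector $v$, the triangle inequality in $\ell^2(\cL)$ and Lemma~\ref{lem:filter} give
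\begin{align}
\sum_{w\in\cL}|\langle e_w|A_{\psi_w}|v\rangle|^2\le\Big(\sum_l|c_l|\Big)^2e^{\eta'\Lambda k}|\cL|^{\eta'}\le81^{\eta t/10}\,e^{\eta t/2}\,|\cL|^\eta.
\end{align}
As $\ln81<5$, this proves~\eqref{eq:cost}.
\end{proof}

\subsection{Dimension bound}
\label{subsec:dim}

\begin{proof}[Proof of Theorem~\ref{thm:blow}]
Write $\gamma=e^{-Kt^2/k}\le1/e$, and assume that $\cG$ is not empty. As in Lemma~\ref{lem:cover}, keep choosing vectors from $\cG$ that lie at distance more than $\gamma$ from the span of those already chosen. This ends with $\psi_1,\dots,\psi_M\in\cG$ and orthonormal vectors $e_1,\dots,e_M$ such that $|\langle e_w|\psi_w\rangle|>\gamma$. The projector $P$ onto their span approximates all of $\cG$ as required. It remains to bound $M$.

Let $\eta'=\eta/(4K+4)$, and take the operators $A_w=A_{\psi_w}$ from Proposition~\ref{prop:proj} with parameters $3K$ and $\eta'$. Write $T_w=T_{\psi_w}$ and $\zeta_w=\Pi T_w\psi_w$. Then $\norm{\zeta_w}\le1$ and $|\langle\psi_w|\zeta_w\rangle|\ge\gamma$, so
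\begin{align}
|\langle e_w|A_w|\zeta_w\rangle|\ge\gamma^2-\gamma^3\ge\gamma^2/2.
\label{eq:recover}
\end{align}
Let $\{E_y\}_y$ be the POVM that the tests come from, and let $\cL_y$ be the list of those $w$ for which $E_y$ occurs in $T_w$. Since $T_w^2\le T_w$,
\begin{align}
\proj{\zeta_w}\le\Pi T_w\Pi=\sum_{y:\,w\in\cL_y}\Pi E_y\Pi.
\end{align}
We square~\eqref{eq:recover}, sum over $w$ and apply~\eqref{eq:cost} to each list:
\begin{align}
\frac{\gamma^4M}4\le\sum_y\Tr\Big[\Pi E_y\Pi\sum_{w\in\cL_y}A_w\proj{e_w}A_w\Big]\le e^{\eta't}\sum_y|\cL_y|^{\eta'}\Tr\Pi E_y.
\end{align}
The weights $\Tr\Pi E_y$ sum to $\Tr\Pi$, and $\sum_y|\cL_y|\Tr\Pi E_y=\sum_w\Tr\Pi T_w\le Me^{Kt}$. By Jensen's inequality the last sum is at most $\Tr\Pi\,(Me^{Kt}/\Tr\Pi)^{\eta'}$. Rearranging,
\begin{align}
\Big(\frac{M}{\Tr\Pi}\Big)^{1-\eta'}\le4\gamma^{-4}e^{\eta'(K+1)t}=4\gamma^{-4}e^{\eta t/4}.
\end{align}
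The condition $\sqrt k\le t\le\delta k$ implies $t\ge1/\delta$ and $\gamma^{-4}\le e^{4K\delta t}$. For small $\delta$ the right-hand side is therefore at most $e^{\eta t/2}$. Since $\eta'\le1/2$, we conclude that $M\le e^{\eta t}\Tr\Pi$.
\end{proof}

\section{Channel coding}
\label{sec:coding}

We now apply Theorem~\ref{thm:blow} to segmented receivers. In the next two theorems, $\cW$ is a pure-state channel with $V>0$, the number $m$ of segments is fixed, and $k_j/n\to\beta_j>0$ for each $j$.

\begin{thm}[Moderate deviations for segmented receivers]
\label{thm:mod}
Let $\{a_n\}_n$ be a moderate sequence, let $\eps_n=e^{-na_n^2}$ and let $q=O(na_n)$. Then
\begin{align}
\frac1n\ln M^*(\bk,q;\eps_n)&=C-\Big(\sum_{j=1}^m\sqrt{\beta_j}\Big)\sqrt{2V}\,a_n+o(a_n),\label{eq:modlow}\\
\frac1n\ln M^*(\bk,q;1-\eps_n)&=C+\sqrt{2V}\,a_n+o(a_n).\label{eq:modhigh}
\end{align}
\end{thm}

\begin{thm}[Small deviations for segmented receivers]
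\label{thm:small}
Let $\eps\in(0,1)$ be fixed and let $q=O(\sqrt n)$. Then
\begin{align}
\ln M^*(\bk,q;\eps)=nC+\sqrt{nV}\,\Psi_\beta(\eps)+o(\sqrt n),
\end{align}
where
\begin{align}
\Psi_\beta(\eps)=\max\Big\{\sum_{j=1}^m\sqrt{\beta_j}\,\Phi^{-1}(\eps_j)\ \Big|\ \eps_j\in(0,1),\ \prod_{j=1}^m(1-\eps_j)\ge1-\eps\Big\}.
\label{eq:Psi}
\end{align}
For equal segments, $\Psi_\beta(\eps)=\sqrt m\,\Phi^{-1}\big(1-(1-\eps)^{1/m}\big)$.
\end{thm}

In the variables $z_j=\Phi^{-1}(\eps_j)$, the constraint in~\eqref{eq:Psi} reads $\sum_j\ln\Phi(-z_j)\ge\ln(1-\eps)$. It bounds each $z_j$ from above, so the maximum is attained, and with equality in the constraint. As $\ln\Phi$ is concave, $\Psi_\beta$ is a concave function of $\ln(1-\eps)$ and hence continuous. For equal segments the same concavity shows that equal $z_j$ are optimal.

The two regimes can be treated together. We call an error probability $\eps$ \emph{admissible} if it is either a constant in $(0,1)$ or of the form $e^{-na_n^2}$ with $\{a_n\}_n$ moderate, and we set
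\begin{align}
t=\sqrt{n\ln(e/\eps)}.
\end{align}
Then $\sqrt n\le t=o(n)$. In the first case $t$ is a constant multiple of $\sqrt n$, and in the second $t/(na_n)\to1$.

\begin{cor}[Infinite dispersion]
\label{cor:infinite}
Let $\eps$ be admissible and $q=O(t)$. If the number of segments is arbitrary and $\max_jk_j=o(n)$, then
\begin{align}
\frac{nC-\ln M^*(\bk,q;\eps)}{t}\longrightarrow\infty.
\end{align}
\end{cor}
\begin{proof}
Merging consecutive segments can only help the receiver. For any fixed $m$ we can merge them into $m$ groups of length $n/m+o(n)$. Apply Theorem~\ref{thm:mod} or~\ref{thm:small}, and let $m\to\infty$.
\end{proof}

Let $\eps^*(k,m,R)$ be the least error probability of a code of rate at least $R$ decoded in $m$ segments of length $k$ with $q=0$. Its exponent is $\mathsf{E}_k(R)=\limsup_{m\to\infty}-\frac1{mk}\ln\eps^*(k,m,R)$.

\begin{cor}[Error exponent of block receivers]
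\label{cor:exponent}
As $s\searrow0$ we have $\sup_k\mathsf{E}_k(C-s)=o(s^2)$.
\end{cor}
\begin{proof}
Suppose not. Then there are a constant $c>0$, gaps $s_i\to0$, segment lengths $k^{(i)}$ and code lengths $n^{(i)}\ge i\max\{k^{(i)},s_i^{-2}\}$ for which some code has rate at least $C-s_i$ and error at most $e^{-cn^{(i)}s_i^2}$. The sequence $\sqrt c\,s_i$ is moderate along these lengths, and the ratio in Corollary~\ref{cor:infinite} is at most $1/\sqrt c$. This is a contradiction.
\end{proof}

\begin{remark}
A coherent receiver achieves the exponent $\max_{0\le\rho\le1}[-\ln\Tr\sigma^{1+\rho}-\rho R]$~\cite{bh98}, which is $(1+o(1))s^2/(2V)$ at $R=C-s$. For a channel with commuting outputs, measuring each output in the common eigenbasis loses nothing, so segmentation has no effect on any of these quantities.
\end{remark}

We prove the lower bounds on $M^*$ in Theorems~\ref{thm:mod} and~\ref{thm:small} in Sect.~\ref{subsec:ach}, and the upper bounds in Sect.~\ref{subsec:opt}.

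\subsection{Achievability}
\label{subsec:ach}

\begin{prop}[Channel coding: Achievability]
\label{prop:ach}
If $\prod_j(1-\eps_j)\ge1-\eps$, then $M^*(\bk,q;\eps)\ge\prod_jM^*(k_j,\eps_j)$.
\end{prop}
\begin{proof}
Send an independent message in each segment and decode the segments separately. The success probabilities multiply.
\end{proof}

The lower bounds now follow from Lemma~\ref{lem:known}. For~\eqref{eq:modlow} take $\eps_j=\eps_n/m$. For~\eqref{eq:modhigh} take $1-\eps_j=e^{-k_ja_n^2}$. For Theorem~\ref{thm:small} take a maximiser in~\eqref{eq:Psi}.

\subsection{Optimality}
\label{subsec:opt}

The upper bound in~\eqref{eq:modhigh} holds for every receiver, by~\eqref{eq:high}. For the other two bounds we show that Proposition~\ref{prop:ach} can be reversed up to $o(t)$.

\begin{prop}[Channel coding: Optimality]
\label{prop:opt}
Let $m$ be fixed, $k_j/n\to\beta_j>0$, $\eps$ admissible and $q=O(t)$. Fix a sufficiently small $\eta>0$ and put $\eps^+=(1+(2m+1)\eta)\eps$. For all large $n$ there are multiples $\eps_1,\dots,\eps_m\in(0,\eps^+]$ of $\eta\eps$ such that $\prod_j(1-\eps_j)\ge1-\eps^+$ and
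\begin{align}
\ln M^*(\bk,q;\eps)\le\sum_{j=1}^m\ln M^*(k_j,\eps_j)+(m+1)\eta t.
\label{eq:opt}
\end{align}
\end{prop}

The idea is that a successful receiver must already hold a short list of candidates for each prefix of the codeword at the moment it leaves that prefix behind. Theorem~\ref{thm:blow} then confines the prefixes to a subspace, whose dimension we bound one segment at a time.

\begin{proof}
We take $\eta$ so small that $\eps^+\le\min\{2\eps,1-\eta\}$ for all large $n$. Choose a constant $K\ge1$ such that
\begin{align}
\gamma:=e^{-Kt^2/n}=(\eps/e)^K\le\frac{\eta^3\eps}{12m}.
\label{eq:gamma}
\end{align}
Apply Lemma~\ref{lem:cover} to segment $j$. As levels take the multiples of $\eta\eps$ in $(0,\eps^+]$, of which there are at most $2/\eta$, together with $1-\gamma^2/m$. Call the resulting projectors $\Theta_j(\cdot)$, and the largest of them $\Theta_j^+$. Set
\begin{align}
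\Pi^+_{\le j}=\Theta_1^+\otimes\dots\otimes\Theta_j^+,\qquad\qquad\Pi^+_{>j}=\Theta_{j+1}^+\otimes\dots\otimes\Theta_m^+.
\end{align}
Fix an optimal code and receiver, with $M=M^*(\bk,q;\eps)$ messages. Split the codeword of message $w$ after segment $j$ as $\psi_w^{\le j}\otimes\psi_w^{>j}$. Then
\begin{align}
\big\|(I-\Pi^+_{\le j})\psi_w^{\le j}\big\|\le\gamma,\qquad\qquad\big\|(I-\Pi^+_{>j})\psi_w^{>j}\big\|\le\gamma.
\label{eq:typical}
\end{align}
By Lemma~\ref{lem:known}, Proposition~\ref{prop:ach} and the assumption on $q$, there is a constant $K_1$ such that, for large $n$,
\begin{align}
\Tr\Theta_j^+\le e^{k_jC+K_1t},\qquad M\ge e^{nC-K_1t},\qquad2^q\le e^{K_1t}.
\label{eq:K1}
\end{align}
Put $K_2=(m+2)K_1+1$.

\medskip\noindent\emph{Step 1: lists.}
Call a record $y$ after stage $j$ \emph{informative} for $w$ if
\begin{align}
\ev{\psi_w^{\le j}}{E_y}\ge e^{-K_2t}\Tr\Pi^+_{\le j}E_y.
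\end{align}
Given $w$ and $y$, the register is in some state $\kappa\le I$ and is uncorrelated with the remaining outputs. By~\eqref{eq:split} and~\eqref{eq:typical}, the conditional probability of correct decoding is at most $2\Tr D_{w|y}(I\otimes\Pi^+_{>j})+2\gamma^2$. We average over $w$ and use $\sum_wD_{w|y}=I$. The probability that decoding is correct although the record after stage $j$ is not informative is then at most
\begin{align}
\frac2M\,e^{-K_2t}\,\Tr\Pi^+_{\le j}\cdot2^q\cdot\Tr\Pi^+_{>j}+2\gamma^2\le2e^{-t}+2\gamma^2\le3\gamma^2.
\label{eq:survive}
\end{align}
Here we used~\eqref{eq:K1} and then $t^2/n=o(t)$.

Let $T_{w,j}$ be the sum of the $E_y$ over those records after stage $j$ that were informative for $w$ at each of the stages $1,\dots,j$. For $j=m$ we also require that the estimate equals $w$, and we put $T_{w,0}=1$. For each $j$ the tests $\{T_{w,j}\}_w$ are compatible. By~\eqref{eq:refine} and the definition of an informative record,
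\begin{align}
T_{w,j}\le T_{w,j-1}\otimes I,\qquad\Tr\Pi^+_{\le j}T_{w,j}\le e^{K_2t},\qquad\sum_wT_{w,m}\le I.
\label{eq:tests}
\end{align}
Let $p_{w,j}=\ev{\psi_w^{\le j}}{T_{w,j}}$, which is non-increasing in $j$. By~\eqref{eq:survive} and~\eqref{eq:gamma}, the average of $1-p_{w,m}$ over $w$ is at most $\eps+3m\gamma^2\le(1+\eta/2)\eps$.

\medskip\noindent\emph{Step 2: a subcode with a common error profile.}
By Markov's inequality, at least $\eta M/4$ messages have $p_{w,m}\ge1-(1+\eta)\eps$. For these define $f_{w,j}=1-p_{w,j}/p_{w,j-1}$, so that $0\le f_{w,j}\le(1+\eta)\eps$ and $\prod_j(1-f_{w,j})=p_{w,m}$. Round each $f_{w,j}+\eta\eps$ up to a multiple of $\eta\eps$. The result is at most $f_{w,j}+2\eta\eps\le\eps^+$. Hence there is a set $\cM$ of messages with
\begin{align}
|\cM|\ge(\eta/4)(\eta/2)^mM
\label{eq:subcode}
\end{align}
on which the rounded values are the same, say $\eps_1,\dots,\eps_m$. They satisfy $\prod_j(1-\eps_j)\ge1-\eps^+$. For $w\in\cM$ we also have
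\begin{align}
f_{w,j}\le\eps_j-\eta\eps\le(1-\eta/2)\eps_j\qquad\text{and}\qquad p_{w,j}\ge\eta.
\label{eq:profile}
\end{align}

\medskip\noindent\emph{Step 3: confining the prefixes.}
We claim that for $j=0,\dots,m$ there is a projector $P_j\le\Pi^+_{\le j}$ with
\begin{align}
\Tr P_j\le e^{j\eta t}\prod_{l\le j}M^*(k_l,\eps_l)\qquad\text{and}\qquad\big\|(I-P_j)\psi_w^{\le j}\big\|\le2\gamma\quad\text{for all }w\in\cM.
\label{eq:claim}
\end{align}
For $j=0$ take $P_0=1$. Suppose that $P_{j-1}$ has been found, and let $w\in\cM$. Write $\psi=\psi_w^{\le j}$, $\Theta=I\otimes\Theta_j(\eps_j)$ and $U=T_{w,j-1}\otimes I-T_{w,j}$. Then $0\le U\le T_{w,j-1}\otimes I$. Put $F=\ev{\psi}{\Theta}$, which is at least $\eps_j$ by Lemma~\ref{lem:cover}. Since $\psi$ is a product across the start of segment $j$,
\begin{align}
\ev{\psi}{\Theta(T_{w,j-1}\otimes I)}=p_{w,j-1}F,\qquad\ev{\psi}{\Theta U\Theta}\le p_{w,j-1}F,\qquad\ev{\psi}{U}=p_{w,j-1}f_{w,j}.
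\end{align}
The Cauchy--Schwarz inequality for $U$, followed by~\eqref{eq:profile} and~\eqref{eq:gamma}, gives
\begin{align}
\big|\ev{\psi}{\Theta T_{w,j}}\big|\ge p_{w,j-1}\Big(F-\sqrt{Ff_{w,j}}\Big)\ge\frac{\eta^2F}4\ge\frac{\eta^3\eps}4\ge3\gamma.
\end{align}
Now let $\Pi=P_{j-1}\otimes\Theta_j(\eps_j)$. The induction hypothesis gives $\norm{(\Theta-\Pi)\psi}\le2\gamma$ and $\Pi\le\Pi^+_{\le j}$. Using~\eqref{eq:tests}, we obtain
\begin{align}
\big|\ev{\psi}{\Pi T_{w,j}}\big|\ge\gamma\qquad\text{and}\qquad\Tr\Pi T_{w,j}\le e^{K_2t}.
\end{align}
We apply Theorem~\ref{thm:blow} on the first $n_j$ sites, with the constant $K'=\max\{K,K_2\}$. This is allowed for large $n$, because $\sqrt{n_j}\le t=o(n_j)$ and $e^{-K't^2/n_j}\le\gamma$. It gives a projector $P$ of rank at most $e^{\eta t}\Tr\Pi$ that approximates each $\psi_w^{\le j}$, $w\in\cM$, to within $\gamma$. Let $P_j$ project onto the range of $\Pi^+_{\le j}P$. Its rank is no larger, and $\|\psi-\Pi^+_{\le j}P\psi\|\le2\gamma$ by~\eqref{eq:typical}. This proves~\eqref{eq:claim}.

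\medskip\noindent\emph{Step 4: counting messages.}
For $w\in\cM$, the bounds~\eqref{eq:split}, \eqref{eq:profile} and~\eqref{eq:claim} give
\begin{align}
\eta\le p_{w,m}\le2\Tr P_mT_{w,m}+8\gamma^2\le2\Tr P_mT_{w,m}+\eta/2.
\end{align}
Summing over $\cM$ and using~\eqref{eq:tests}, we find $|\cM|\le(4/\eta)\Tr P_m$. Together with~\eqref{eq:subcode} and~\eqref{eq:claim} this proves~\eqref{eq:opt}, since the constant factors are absorbed by $e^{\eta t}$ for large $n$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:mod} and~\ref{thm:small}]
In the moderate regime $\eps_j\le2\eps_n$, so~\eqref{eq:low} gives
\begin{align}
\ln M^*(k_j,\eps_j)\le k_jC-\sqrt{2V\beta_j}\,na_n+o(na_n).
\end{align}
We insert this into~\eqref{eq:opt} and let $\eta\searrow0$ to obtain the upper bound in~\eqref{eq:modlow}. For constant $\eps$, the $\eps_j$ lie in a finite subset of $(0,1)$ that does not depend on $n$. Thus~\eqref{eq:small} and~\eqref{eq:opt} give
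\begin{align}
\ln M^*(\bk,q;\eps)\le nC+\sqrt{nV}\,\Psi_\beta(\eps^+)+(m+1)\eta t+o(\sqrt n).
\end{align}
Letting $\eta\searrow0$ and using the continuity of $\Psi_\beta$ completes the proof.
\end{proof}

\section{Conclusion}

We have found the second-order rate of a pure-state channel whose receiver works coherently on a fixed number of segments, as given in Eqs.~\eqref{eq:intro1} and~\eqref{eq:intro2}. For $m$ segments of length $k$ and sub-exponentially small error $\eps$, the backoff from capacity is $\sqrt{2V\ln(1/\eps)/k}$ to leading order. This is what a code of length $k$ already achieves. The block length that enters the dispersion formula is therefore the one over which the receiver is coherent.

Two questions are left open. The first concerns mixed states. Our proof uses purity, and some assumption is needed because commuting outputs incur no penalty. We expect the same expansions when the dispersion is unique and no two outputs commute, but have not proved this. The second concerns a growing number of segments. Corollary~\ref{cor:infinite} shows that the dispersion is then infinite, without identifying the true order of the backoff. The limitation comes from Lemma~\ref{lem:filter}, where the exponent of $|\cL|$ decays only logarithmically in the strength of the filter. For the same reason we cannot treat a register of $o(n)$ qubits.

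\appendix

\section{Proof of Lemma~\ref{lem:poly}}
\label{app:poly}

As in Refs.~\cite{kls96,bcwz99}, we place exact zeros at the first $r$ positive integers and control the remaining values with a Chebyshev polynomial. We work in the variable $e^{-\mu N}$, so that each monomial is a filter.

\begin{proof}
Let $\mu=2e^2/(rD^2)$ and $u_N=e^{-\mu N}$. As $D\ge4$ we have $r\mu\le1$, and so $1-u_j\ge j\mu/2$ for $1\le j\le r$. Using $r!\ge(r/e)^r$,
\begin{align}
\prod_{j=1}^r(1-u_j)\ge\Big(\frac{r\mu}{2e}\Big)^r=\Big(\frac e{D^2}\Big)^r.
\label{eq:denominator}
\end{align}
Let $U_{D-1}$ be the Chebyshev polynomial of the second kind, $U_{D-1}(\cos\vartheta)=\sin D\vartheta/\sin\vartheta$. It is even or odd, so $g(u)=U_{D-1}(\sqrt u)^2/D^2$ is a polynomial of degree $D-1$. It satisfies $g(1)=1$ and
\begin{align}
0\le g(u)\le\frac1{D^2(1-u)}\qquad\text{for }0\le u<1.
\label{eq:fejer}
\end{align}
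Define
\begin{align}
p(u)=g(u)^r\prod_{j=1}^r\frac{u-u_j}{1-u_j}=\sum_{l=0}^{rD}c_lu^l,\qquad\qquad\chi(N)=p(u_N).
\end{align}
Then $\chi(0)=1$, and $\chi(N)=0$ for $1\le N\le r$. For $N>r$ we have $|u_N-u_j|\le1-u_N$ for all $j\le r$, so~\eqref{eq:denominator} and~\eqref{eq:fejer} give $|\chi(N)|\le D^{-2r}(D^2/e)^r=e^{-r}$.

Next, $u_N^l=(1-\lambda_l)^N$ with $\lambda_l=1-e^{-l\mu}\le rD\mu\le15/D$.

Finally, the sum of the moduli of the coefficients of a polynomial is submultiplicative. It is at most $3^l$ for $U_l$, by the recursion $U_{l+1}(x)=2xU_l(x)-U_{l-1}(x)$, and hence at most $9^D/D^2$ for $g$. For the product of the linear factors it is at most $2^r(D^2/e)^r\le D^{2r}$, by~\eqref{eq:denominator}. Therefore $\sum_l|c_l|\le9^{rD}$.
\end{proof}

\end{document}
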